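# The Metropolis–Hastings Projection without Detailed Balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Metropolis–Hastings algorithm replaces a base chain $K$ by a nearest $\pi$-reversible chain, although sampling only requires $\pi$ to be stationary. For $K$ with symmetric support, we show that it is the first of a sequence of algorithms $P_1,P_2,\dots$ that use only draws from $K$ and Hastings ratios and preserve $\pi$ exactly. Their rejection rates decrease to $\|\pi K-\pi\|_{TV}$, the distance from $K$ to the set of all $\pi$-stationary chains. We compare them with all one-step black-box methods that are exact for every input and have finite mean cost. For each $K$ and $\pi$, $P_T$ has the least rejection rate among such methods making at most $T-1$ extra draws from any one point. Without this limit, each such method is matched by some $P_T$ with at most twice the rejections and three times the extra draws. When $K$ is a finite chain that already preserves $\pi$, we find the sharp constant in this trade-off.

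## 1. INTRODUCTION

Suppose we want samples from a strictly positive probability $\pi$ on a finite set $\mathbf X$, and can simulate a Markov chain $K$ on $\mathbf X$. Assume that $K(x,y)>0$ exactly when $K(y,x)>0$. For such pairs put

$$R(x,y)=\frac{\pi(y)K(y,x)}{\pi(x)K(x,y)}.\tag{1.1}$$

The Metropolis–Hastings algorithm proposes a step of $K$ and accepts it with probability $\min(1,R)$. It needs only draws from $K$ and the ratios (1.1), and it preserves $\pi$ whatever $K$ may be.

Billera and Diaconis (2001) accounted for this rule by proving that it is an $L^1$ projection of $K$ onto the $\pi$-reversible chains. The distance moved is the rejection rate. In their account reversibility is a convenient route to stationarity, but it can be an expensive one. If $K$ preserves $\pi$ without being reversible, the algorithm still rejects, and it erases all the circulation of $K$. Stationarity alone forces a rejection rate of only $\|\pi K-\pi\|_{TV}$. We ask how nearly this rate can be reached with the same ingredients, and at what price.

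The answer is given by a short algorithm. Fix an integer $T\ge1$ and write $\zeta(y,x)=R(y,x)-1$. There is one subroutine.

> **Search$(y,x)$.** Set $S=U\zeta(y,x)$, with $U$ uniform on $(0,1)$. Draw $z$ from $K(y,\cdot)$ and add $\zeta(y,z)$ to $S$. Do this at most $T-1$ times. As soon as $S$ changes sign, return the last $z$. If it never does, fail.

A step of the chain $P_T$ from $x$ is as follows, with fresh randomness in each search.

1. Draw $y$ from $K(x,\cdot)$. With probability $\min(1,R(x,y))$, move to $y$.
2. Otherwise run Search$(y,x)$. If it succeeds, move to $y$ after all.
3. Otherwise *retreat*. Put $(b,a)=(x,y)$ and run Search$(b,a)$. If it fails, move to $b$. If it returns $z$, replace $(b,a)$ by $(z,b)$ and search again.

For $T=1$ every search fails, so $P_1$ is the Metropolis–Hastings chain.

Under $E_y$, let $z_1,z_2,\dots$ be independent draws from $K(y,\cdot)$, and put $S_k=\sum_{i\le k}\zeta(y,z_i)$. Define

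$$D_k=\sum_y\pi(y)\,E_y\,(S_k/k)_+ .\tag{1.2}$$

Then $D_1$ is the distance found by Billera and Diaconis. Since $\pi(y)E_y\zeta=\pi K(y)-\pi(y)$, Jensen's inequality and the law of large numbers give

$$D_1\ge D_2\ge\cdots\longrightarrow D_\infty=\|\pi K-\pi\|_{TV}.$$

The original algorithm is due to Metropolis et al. (1953) and Hastings (1970). Peskun (1973) proved it best among reversible acceptance rules. The projection viewpoint was developed by Diaconis and Miclo (2009), Choi and Huang (2020), Wolfer and Watanabe (2021) and Cipolla et al. (2026), all of whom project onto reversible chains. Gillis and Van Dooren (2024) drop reversibility, but work with the whole matrix.

Exact nonreversible samplers are usually built by enlarging the state space (Diaconis, Holmes and Neal, 2000; Ma et al., 2019) or from a divergence-free flow supplied in advance (Bierkens, 2016). Extra draws are used in delayed rejection (Tierney and Mira, 1999) and in averaged acceptance ratios (Andrieu et al., 2021). Those schemes are reversible, as are the ones covered by the limitation theorems of Pozza and Zanella (2024).

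We show that $P_T$ preserves $\pi$ and rejects with probability exactly $D_T$. We also show that it is optimal, for each $K$ and $\pi$ separately, among methods that use the same ingredients, are exact for every input and have finite mean cost. The optimality is exact when the number of draws per point is limited, and holds up to the factors 2 and 3 otherwise. The competitors may be adaptive and nonreversible. As in Billera and Diaconis, the criterion is closeness to $K$. We make no claim about variance per unit of work.

For an example, let $\pi$ be uniform on a cycle of at least three points, and let $K(x,x\pm1)=(1\pm\varepsilon)/2$. Metropolis–Hastings rejects with probability $\varepsilon$ and removes the drift. A suitable $P_T$ rejects with probability at most $2\varepsilon^2/(1-\varepsilon^2)$, using at most two extra draws on average. With $N$ extra draws on average, the best possible rate is asymptotic to $2\varepsilon^2/((1-\varepsilon^2)N)$ as $N\to\infty$.

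Section 2 states the main theorem and proves the lower bounds. Section 3 derives the algorithm and finds the sharp constant. Section 4 treats samplers with memory and general spaces.

## 2. OPTIMAL CORRECTORS

An *instance* is a triple $(\mathbf X,\pi,K)$ as above, with a label attached to each state. Different states may share a label.

A *corrector* is a randomized procedure that grows a tree whose nodes $v$ carry states $x_v$. It is handed a root $0$ with $x_0\sim\pi$ and a child $1$, the proposal, with $x_1\sim K(x_0,\cdot)$. It may repeatedly choose a node $v$ and give it a new child drawn from $K(x_v,\cdot)$. It sees the labels at the nodes and the ratios $R$ along the edges. Finally it outputs a node $o$. We require *exactness*: in every instance, the procedure stops almost surely and $x_o\sim\pi$.

At a given instance, a corrector has

- *rejection rate* $\delta=P(o\ne1)$;
- *cost* $N$, the expected number of draws after the proposal;
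- *width* at most $T$ if no node gets more than $T$ neighbors in the tree.

Width one means accepting or staying put. Width $T$ allows $T-1$ extra draws from every point, to any depth.

**THEOREM 1.** *The following hold at every instance.*

(a) *$P_T$ is a corrector of width at most $T$. Its rejection rate is $D_T$, and its cost is*
$$N_T\le 2(D_1+\cdots+D_{T-1}).$$

(b) *Every corrector of width at most $T$ and finite cost has $\delta\ge D_T$.*

(c) *Every corrector of finite cost satisfies*
$$D_k\le\delta+\sqrt{\frac{\delta N}{2k}}\qquad\text{for all }k\ge1.\tag{2.1}$$
*Consequently there is a $T$ with $D_T\le2\delta$ and $N_T\le3N$.*

**REMARK 2.1.** Let $\rho(K,P)=\sum_x\pi(x)\|K(x,\cdot)-P(x,\cdot)\|_{TV}$. This is half the metric $d'$ in Remark 2.2 of Billera and Diaconis, which the Metropolis chain does not minimize. Any $\pi$-stationary $P$ has $\rho(K,P)\ge D_\infty$, while $\rho(K,P_T)\le D_T$. So the distances $\rho(K,P_T)$ converge to the least distance possible for a stationary chain.

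**REMARK 2.2.** Put $\sigma(y)^2=\operatorname{Var}_y\zeta$ and $\bar\sigma=\sum_y\pi(y)\sigma(y)$. Since $\sum_y\pi(y)E_y\zeta=0$, we have $D_k=\frac12\sum_y\pi(y)E_y|S_k/k|$. Hence

$$D_T\le D_\infty+\frac{\bar\sigma}{2\sqrt T},\qquad N_T\le2(T-1)D_\infty+2\bar\sigma\sqrt{T-1}.\tag{2.2}$$

If $\bar\sigma>0$, take $m=\max(D_\infty,\bar\sigma^2)$ and $T=\lceil\bar\sigma^2/m^2\rceil$. Then $D_T\le D_\infty+m/2$ and $N_T\le4$. When $D_1$ is of order $\bar\sigma$ and $D_\infty=O(\bar\sigma^2)$, as on the cycle, four extra draws on average square the order of the rejection rate.

**REMARK 2.3.** The labels allow a competitor to be tailored to one instance, where they may be the states themselves. It cannot rely on them for its validity, since a state may have coordinates that it does not see. This excludes methods that sum over all the neighbors of a state; see Remark 3.1. The algorithms $P_T$ ignore the labels.

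**REMARK 2.4.** Started from $\pi$, the chains $P_T$ and $K$ can be coupled to agree for $t$ steps with probability at least $1-tD_T$.

Also, $P_T\ge P_1$ off the diagonal. If $K$ is irreducible, every average therefore has asymptotic variance under $P_T$ at most that under $P_1$. Indeed, for centered $f$ and $g=(I-P_T)^{-1}f$, comparison of Dirichlet forms in $L^2(\pi)$ gives $\langle f,g\rangle\ge\langle g,(I-P_1)g\rangle$. Thus
$$\langle f,g\rangle\le2\langle f,g\rangle-\langle g,(I-P_1)g\rangle\le\langle f,(I-P_1)^{-1}f\rangle .$$

Part (a) is proved in Section 3. The other parts rest on a lemma saying that the neighbors of the output must look like fresh draws from it.

Let $\xi(y,x)$ satisfy $|\xi|\le\frac12$ and $\sum_xK(y,x)\xi(y,x)=0$ for all $y$. For a node $v$ of the final tree, put

$$\Lambda_v(s)=\prod_{u\sim v}\bigl(1+s\,\xi(x_v,x_u)\bigr),\qquad G_v=\sum_{u\sim v}\xi(x_v,x_u).$$

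**LEMMA 2.1.** *Consider a procedure that grows a tree as above from a root with law $\pi$ and, in every instance, stops almost surely with $x_o\sim\pi$. Then $E\Lambda_o(1)\le1$. Equality holds at any instance where the width is bounded and the number of nodes has finite mean.*

**PROOF.** We add a hidden coordinate. For $0<\eta\le\frac12$ let $\eta'=\eta/(1-\eta)$. Let $w$ give mass $\eta$ to $1$ and mass $1-\eta$ to $-\eta'$, so that $w$ has mean zero. On $\mathbf X\times\{1,-\eta'\}$ define $\pi'(x,s)=\pi(x)w(s)$ and

$$K'\bigl((x,s),(y,s')\bigr)=w(s')K(x,y)\bigl(1+s\xi(x,y)\bigr)\bigl(1+s'\xi(y,x)\bigr).\tag{2.3}$$

Summing over $s'$ and then over $y$ shows that $K'$ is stochastic. Its Hastings ratio is $R(x,y)$. Give $(x,s)$ the label of $x$, so that the decisions of the procedure do not involve the $s_v$.

The probability of a finite run with hidden coordinates $(s_v)$ is then its probability in the original instance multiplied by $\prod_vw(s_v)\Lambda_v(s_v)$. Write $m_v=\eta\Lambda_v(1)+(1-\eta)\Lambda_v(-\eta')$. Exactness in the new instance says that $s_o$ has law $w$. That is,

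$$E\Bigl[\Lambda_o(1)\prod_{v\ne o}m_v\Bigr]=1,\qquad E\Bigl[\Lambda_o(-\eta')\prod_{v\ne o}m_v\Bigr]=1,\tag{2.4}$$

with expectations taken in the original instance. As $\eta\to0$, each $m_v\to1$. The first identity and Fatou's lemma give $E\Lambda_o(1)\le1$.

Now assume bounded width and finite mean size. Put $\Gamma_v=\Lambda_v(1)-1-G_v$. Uniformly over runs and nodes,
$$\log m_v=\eta\Gamma_v+O(\eta^2),\qquad \log\Lambda_o(-\eta')=-\eta G_o+O(\eta^2).$$
Apply Jensen's inequality to the second identity in (2.4), divide by $\eta$ and let $\eta\to0$. This gives

$$0\ge E\Bigl[-G_o+\sum_{v\ne o}\Gamma_v\Bigr]=E\sum_v\Gamma_v+1-E\Lambda_o(1).$$

Follow $\sum_v\Gamma_v$ as the tree grows. A new node has $\Gamma_v=0$. Drawing $z$ from $v$ changes $\Gamma_v$ by $(\Lambda_v(1)-1)\xi(x_v,z)$, which is bounded and has conditional mean zero. By optional stopping, $E\sum_v\Gamma_v=0$. Hence $E\Lambda_o(1)\ge1$. □

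**PROOF OF THEOREM 1(b).** After the output is chosen, make further draws until nodes $o$ and $1$ each have $T$ neighbors. This preserves exactness, the width bound and the finiteness of the cost. Call the state of a node, together with the multiset of its neighbors' states, its *star*. Let $\mu$ be the law of a star formed by $y\sim\pi$ and $T$ independent draws from $K(y,\cdot)$.

Fix $y$, and let $\nu$ be a probability vector close to $K(y,\cdot)$ with the same support. Take $\xi(y,x)=\nu(x)/K(y,x)-1$ on that support, and $\xi=0$ elsewhere. Since $P(x_o=y)=\pi(y)$, Lemma 2.1 gives

$$E\Bigl[\mathbf 1\{x_o=y\}\prod_{u\sim o}\frac{\nu(x_u)}{K(y,x_u)}\Bigr]=\pi(y)\Bigl(\sum_x\nu(x)\Bigr)^T .$$

Both sides are homogeneous polynomials of degree $T$ in $\nu$. They therefore agree on an open cone, and so have the same coefficients. This says that the star of $o$ has law $\mu$. (The step is the completeness argument of Halmos, 1946.)

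The neighbors of node $1$ are the root and $T-1$ independent draws. Because $\pi(x)K(x,y)=\pi(y)K(y,x)R(y,x)$, its star has density
$$\frac1T\sum_{i=1}^TR(y,z_i)=1+\frac{S_T}T$$
with respect to $\mu$. The two star laws are thus at total variation distance $D_T$. The stars coincide when $o=1$, so $\delta\ge D_T$. □

**PROOF OF THEOREM 1(c).** The argument is modeled on the sequential information inequality of Wolfowitz (1947). We first show that, for any function $a(y,x)$ with $\operatorname{Var}_ya(y,z_1)\le\beta$ for all $y$,

$$\sum_y\pi(y)E_y[\zeta a]\le\delta(\max a-\min a)+\sqrt{2\delta N\beta}.\tag{2.5}$$

Let $\xi=a-E_ya$, and define $G_v$ from this $\xi$. From $\log(1+c)\ge c-c^2$ and $e^c\ge1+c$ we have

$$\prod_i(1+c_i)\ge1+\sum_ic_i-\sum_ic_i^2\qquad\text{when all }|c_i|\le\tfrac12 .\tag{2.6}$$

Apply Lemma 2.1 to $t\xi$ for small $t$. The output has at most $N+1$ neighbors on average, so (2.6) gives $tEG_o\le O(t^2)$. Since $t$ may have either sign, $EG_o=0$.

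Let $v^*$ be the parent of $v$, with $0^*=1$. Put $A_v=a(x_v,x_{v^*})$, and let $B_v$ be the sum of $\xi(x_v,x_u)$ over the other neighbors $u$ of $v$. These neighbors are the extra draws made from $v$. Each $B_v$ is a stopped martingale, so
$$EB_1=0,\qquad \sum_vEB_v^2\le N\beta .$$

From $EG_o=0$ and $x_o\sim\pi$, and from the law of $(x_0,x_1)$, we obtain

$$E(A_o+B_o)=\sum_y\pi(y)E_ya,\qquad E(A_1+B_1)=\sum_y\pi(y)E_y[(1+\zeta)a].$$

The left side of (2.5) therefore equals $E[(A_1-A_o+B_1-B_o)\mathbf 1\{o\ne1\}]$. When $o\ne1$ we have $(B_1-B_o)^2\le2\sum_vB_v^2$. The Cauchy–Schwarz inequality now gives (2.5).

Choose

$$a(y,x)=P_y(S_k>0\mid z_1=x).\tag{2.7}$$

By exchangeability, $E_y[\zeta a]=E_y(S_k/k)_+$. The centered variables $a(y,z_i)-E_ya$, $i\le k$, are the projections of $\mathbf 1\{S_k>0\}$ onto $k$ mutually orthogonal spaces of centered functions. So $k\operatorname{Var}_ya\le\frac14$, and (2.5) yields (2.1).

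If $\delta=0$, then (2.1) gives $D_1=0$, and $T=1$ serves. Otherwise take $T=\max(1,\lceil N/(2\delta)\rceil)$. Then $D_T\le2\delta$ and $T-1\le N/(2\delta)$. By (a) and (2.1),

$$N_T\le2\delta(T-1)+\sqrt{8\delta N(T-1)}\le N+2N.\qquad\square\tag{2.8}$$

## 3. DERIVING THE ALGORITHM

In equilibrium, Metropolis–Hastings proposes and rejects the move from $x$ to $y$ with probability

$$e(x,y)=\bigl(\pi(x)K(x,y)-\pi(y)K(y,x)\bigr)_+ .$$

Call $(x,y)$ an *arc* if $e(x,y)>0$. For an arc,

$$e(x,y)=\pi(y)K(y,x)\zeta(y,x)=\pi(x)K(x,y)|\zeta(x,y)|.\tag{3.1}$$

Metropolis–Hastings returns the mass of each arc to its tail. A state $y$ thus refuses mass on its incoming arcs while taking back mass from its outgoing arcs. Equal amounts of the two can be paired, the first admitted and the second not taken back, without changing the probability of $y$. The searches find such a pairing by sampling.

Let $q_y(x,z)$ be the probability that Search$(y,x)$ returns $z$. It vanishes unless $\zeta(y,x)$ and $\zeta(y,z)$ have opposite signs. We claim that, for arcs $(x,y)$ and $(y,z)$,

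$$e(x,y)\,q_y(x,z)=e(y,z)\,q_y(z,x).\tag{3.2}$$

Fix a string $x=z_0,z_1,\dots,z_k=z$ with $1\le k<T$. Put $\zeta_i=\zeta(y,z_i)$ and $u_j=u+\zeta_1+\cdots+\zeta_j$. By (3.1), the contribution of this string to the left side is $\pi(y)\prod_{i=0}^kK(y,z_i)$ times the length of the set of starting values $u$ satisfying

$$u_0<\zeta_0,\qquad u_0,\dots,u_{k-1}>0,\qquad u_{k-1}<|\zeta_k|.\tag{3.3}$$

A search along the reversed string, started at $-u_{k-1}$, passes through $-u_{k-2},\dots,-u_0$ and then $\zeta_0-u_0$. Its starting value is admissible, and it first changes sign at the last step, exactly when (3.3) holds. Ties have length zero. The reversed string therefore contributes the same amount to the right side, which proves (3.2).

This is a weighted form of the first-return matching used in the extra head problem (Liggett, 2002; Holroyd and Peres, 2005).

Next we follow the mass that is still refused. It is passed backward through the pairing until it finds a vacancy, as in the involution principle of Garsia and Milne (1981).

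For an arc $\alpha=(x,y)$, let $f^+(\alpha)$ and $f^-(\alpha)$ be the failure probabilities of Search$(y,x)$ and Search$(x,y)$. The retreat is a killed Markov chain on arcs, with transitions
$$H\bigl((y,z),(x,y)\bigr)=q_y(z,x),$$
killing probability $f^-$, and initial measure $ef^+$. Summing (3.2) over $z$ gives $ef^+=e-eH$. So $eH^n$ decreases to a limit $e_\infty$, and the expected numbers of visits to the arcs are

$$\sum_{n\ge0}(e-eH)H^n=e-e_\infty\le e.\tag{3.4}$$

In particular, the retreat ends almost surely. Also $e_\infty H=e_\infty$, and comparing total masses shows that $e_\infty f^-=0$. The retreat therefore ends on the arc $\alpha$ with probability $e(\alpha)f^-(\alpha)$.

Adding the contributions of steps 1, 2 and 3, we find

$$\pi P_T(y)=\sum_z\bigl(\pi(y)K(y,z)-e(y,z)\bigr)+\sum_xe(x,y)\bigl(1-f^+(x,y)\bigr)+\sum_ze(y,z)f^-(y,z).$$

By (3.2), the middle sum equals $\sum_ze(y,z)(1-f^-(y,z))$. Hence $\pi P_T(y)=\pi(y)$.

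It remains to count rejections and draws. Give the search at the head of each arc the weight $e$. By (3.1), integration over the starting value shows that the searches with no sign change in their first $k-1$ draws have total weight

$$\sum_y\pi(y)E_y\Bigl(\min_{1\le j\le k}S_j\Bigr)_+=D_k,\qquad k\le T.\tag{3.5}$$

The equality is a form of an identity of Kac (1954); see also Spitzer (1956). To prove it, extend the $k$ increments periodically and put $S_0=0$. Then
$$\sum_{i=0}^{k-1}\Bigl(\min_{1\le j\le k}(S_{i+j}-S_i)\Bigr)_+=(S_k)_+ .$$
Indeed, if $S_k\le0$, every term vanishes. If $S_k>0$, the $i$th term is $\min_{j\ge i+1}S_j-\min_{j\ge i}S_j$, and the sum telescopes to $S_k$. All $k$ terms have the same expectation, which gives (3.5).

Taking $k=T$ shows that the rejection rate is $D_T$. Summing over $k<T$ shows that step 2 costs $D_1+\cdots+D_{T-1}$. By (3.4), the searches in step 3 have weights at most $e$. The same calculation applies to them with $-\zeta$ in place of $\zeta$, and $\sum_y\pi(y)E_y(S_k/k)_-=D_k$. Finally, at most one search is run from any node, so the width is at most $T$.

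We have proved the following, which includes Theorem 1(a).

**PROPOSITION 3.1.** *For any almost surely terminating search rule that pairs incoming with outgoing arcs and satisfies (3.2), steps 1–3 terminate almost surely and preserve $\pi$. The rejection rate is $\sum_\alpha e(\alpha)f^+(\alpha)$, and the search at either end of $\alpha$ is run at most $e(\alpha)$ times on average. For the rule of Section 1, the width is at most $T$, the rejection rate is $D_T$, and the cost is at most $2\sum_{k<T}D_k$.*

**REMARK 3.1.** Suppose one can sum over the neighbors of a state. Put $I(y)=\sum_xe(x,y)$ and $O(y)=\sum_ze(y,z)$, and use
$$q_y(x,z)=\frac{e(y,z)}{\max(I(y),O(y))},\qquad q_y(z,x)=\frac{e(x,y)}{\max(I(y),O(y))}.$$
The normalizing constant of $\pi$ cancels, and (3.2) holds. The rejection rate is $\sum_y(I(y)-O(y))_+=D_\infty$. This simulates an exact $\rho$-projection of $K$ onto the stationary chains, inspecting at most $2D_1\le2$ neighborhoods on average.

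**REMARK 3.2.** If $K$ has one-way moves, a second chain $L$ can do the searching. Suppose $L(y,x)>0$ whenever $K(x,y)>0$. Let the searches draw from $L$, with
$$1+\zeta(y,x)=\frac{\pi(x)K(x,y)}{\pi(y)L(y,x)}.$$
Accept $y$ with probability $\min(1,1/(1+\zeta(y,x)))$, or else if Search$(y,x)$ succeeds. Otherwise retreat, starting from $b=x$. Draw $a$ from $L(b,\cdot)$ and pass to $a$ with probability $\min(1,1+\zeta(b,a))$. Failing that, pass to the result of Search$(b,a)$, or stop at $b$ if the search fails.

Let $F(x,y)$ be the equilibrium probability of proposing and accepting the move from $x$ to $y$. By string reversal, the retreat has transitions $H(y,x)=F(x,y)/\pi(y)$, and it starts from $\pi-\pi H$. The argument of (3.4) shows that it stops at $y$ with probability $\pi(y)-\sum_xF(x,y)$, so $\pi$ is preserved. With (1.2) computed from $L$ and the new $\zeta$, the rejection rate is $D_T$ and the cost is at most $1+2\sum_{k<T}D_k$.

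A different stopping rule for the search gives the sharp constant when $K$ needs no correction at all.

**THEOREM 2.** *Suppose $\mathbf X$ is finite, $\pi K=\pi$, and $K$ is not reversible. Label each state by itself. Let $\delta^*(N)$ be the infimum of the rejection rates of correctors with cost at most $N$ at this instance. Then*
$$\lim_{N\to\infty}N\,\delta^*(N)=\bar\sigma^2/2 .$$

**REMARK 3.3.** Here $\sigma(y)^2$ is the chi-square distance of the time reversal of $K$ from $K$ itself, at $y$. By the central limit theorem and Theorem 1(a), the untuned algorithms have $\limsup_T N_TD_T\le0.64\,\bar\sigma^2$.

**PROOF OF THEOREM 2.** In (2.5) take $a=\zeta/\sigma(y)$, with $a=0$ where $\sigma(y)=0$. This gives $\bar\sigma\le C\delta+\sqrt{2\delta N}$, with $C$ depending only on the instance. The lower bound follows.

For the upper bound, remove the limit on the number of draws. Instead let a search at $y$ fail as soon as $|S|>\ell$ before a sign change, where $\ell$ depends on the label of $y$. This adds the conditions $u_0,\dots,u_{k-1}\le\ell$ to (3.3). They are invariant under reversal, so (3.2) still holds. Any search that is started has increments that are not identically zero, so it terminates. By Proposition 3.1 we have a corrector.

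At the given instance, fix $y$ with $\sigma=\sigma(y)>0$, and let $c=\max|\zeta|$. The increments have mean zero. Let $\int$ denote integration over searches with positive starting value, with Search$(y,x)$ weighted by $K(y,x)\zeta(y,x)$. Optional stopping gives
$$\int S_{\rm end}=\int S_{\rm start}=\tfrac12E_y\zeta_+^2 .$$

On success, $|S_{\rm end}|=|\zeta_k|-u_{k-1}$. By string reversal, the integral of this quantity over the successes is at most $\frac12E_y\zeta_-^2$. On failure, $\ell<S_{\rm end}\le\ell+c$. The failures therefore have weight at most $\sigma^2/(2\ell)$.

If $\tau$ is the number of draws, Wald's second identity gives
$$\sigma^2\int\tau\le\int S_{\rm end}^2\le\frac{\sigma^2(\ell+c)^2}{2\ell}+c^3 .$$
So $\int\tau\le\ell/2+O(1)$ as $\ell\to\infty$. The same holds for searches with negative starting value.

Choose $\ell=\lambda\sigma(y)$ and sum over $y$. The rejection rate is at most $\bar\sigma/(2\lambda)$ and the cost is at most $\lambda\bar\sigma+O(1)$. Letting $\lambda\to\infty$ finishes the proof. □

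## 4. MORE GENERAL SAMPLERS AND SPACES

A sampler may carry a momentum, or stored draws, from one step to the next. To cover this, define a *corrector with memory* as follows. From a root with law $\pi$, it first grows an arbitrary tree and designates one node as current. The proposal is a fresh draw from that node. The procedure then continues as before, with access to the whole tree. In every instance it must stop almost surely, and the current and output states must both have law $\pi$.

**THEOREM 3.** *Let a corrector with memory have rejection rate $\delta$ at some instance.*

(a) *If the whole tree has width at most $T$ and finite mean size, then $\delta\ge D_T$.*

(b) *Suppose $\delta>0$ and the mean number $N$ of draws made from the proposal node is finite. Then there is a $T$ with $D_T\le5\delta$ and $N_T\le60N$.*

**PROOF.** The proof of Theorem 1(b) gives (a), with the current node in the role of $0$.

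For (b), take $T=\max(1,\lceil N/\delta\rceil)$. Let $a$ be as in (2.7) with $k=T$, and let $\xi=(a-E_ya)/2$. The variance of $\xi$ under each $E_y$ is at most $\beta=1/(16T)$.

Write $X$ and $Y$ for the current and proposed states, and put $c=1+\xi(Y,X)\le\frac32$. Let $B$ and $V$ be the sums of $\xi$ and $\xi^2$ over the draws made from the proposal. Then $E[cB]=0$ and $EB^2=EV\le N\beta$. By Lemma 2.1 and (2.6),

$$1\ge E\bigl[c(1+B-V);\ \text{accept}\bigr]\ge Ec-\tfrac32\bigl(\delta+\sqrt{\delta N\beta}+N\beta\bigr).$$

Since $0\le E_ya\le1$,
$$Ec-1=\sum_y\pi(y)E_y[\zeta\xi]\ge(D_T-D_\infty)/2 .$$
The coupling inequality gives $D_\infty\le\delta$, and $N\beta\le\delta/16$. Hence $D_T\le\delta+3\delta(1+\frac14+\frac1{16})\le5\delta$.

To bound the cost, apply (2.1) to the corrector $P_T$ and sum over $k<T$, as in (2.8):
$$N_T\le2(T-1)D_T+\sqrt{8(T-1)D_TN_T}\le6(T-1)D_T+N_T/2 .$$
Thus $N_T\le12(T-1)D_T\le60N$. □

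Now let $\mathbf X$ be a Polish space with a $\sigma$-finite reference measure. Let $\pi$ have a positive density, and let $K$ have a density $k$ with $k(x,y)>0$ exactly when $k(y,x)>0$. Define $R$ from these densities, and require correctors to be exact for all such instances. Then Theorems 1 and 3 remain true, with $P_T$ defined for $\pi$-almost every starting point.

Sums become integrals, and (3.4) concerns a decreasing sequence of finite measures. The only other change is the comparison of coefficients in Theorem 1(b). Let $\Delta_y$ be the symmetrized conditional law of the neighbors of $o$ given $x_o=y$, minus $K(y,\cdot)^{\otimes T}$. Apply Lemma 2.1 with
$$\xi(y,x)=t\,\mathbf 1_A(y)\bigl(\varphi(x)-K\varphi(y)\bigr).$$
Here $A$ is any Borel set, $t$ is small and rational, and $\varphi$ is a rational simple function over a countable generating algebra. For almost every $y$, the polynomial $c\mapsto\int\prod_i(c+\varphi(z_i))\,d\Delta_y$ then has infinitely many zeros, so it vanishes at $c=0$. Polarization gives $\Delta_y=0$.

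**REMARK 4.1.** In this setting the lower bounds hold even if the corrector can read the unnormalized target density at each node and both proposal densities along each edge. To see this, add to (2.3) a hidden coordinate $\theta\in[0,1)$. Multiply the reference measure by $w$ and by three times Lebesgue measure. Use the unnormalized target density $\pi(x)$ and the proposal density
$$k(x,y)\,\mathbf 1\Bigl\{(\theta+\theta')\bmod1<\tfrac13\bigl(1+s\xi(x,y)\bigr)\bigl(1+s'\xi(y,x)\bigr)\Bigr\}.$$
Integrating out $\theta'$ recovers (2.3), and every number shown to the corrector is the same as in the original instance.

**REMARK 4.2.** Let $\pi\propto e^{-U}$ be stationary for the diffusion $dX=b(X)\,dt+\sqrt2\,dW$ on $\mathbb R^d$. Assume that $b$ and $\nabla U$ are bounded together with all their derivatives. Let $K$ be the Euler scheme with a small step $h$. Direct calculation gives
$$\log R(y,x)=U(y)-U(x)+\tfrac12(y-x)\cdot\bigl(b(x)+b(y)\bigr)+O(h).$$
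So $\bar\sigma=O(\sqrt h)$, and $D_1$ has exact order $\sqrt h$ unless $b=-\nabla U$. Taylor expansion in $L^1$ gives $\pi K-\pi=h(\Delta\pi-\operatorname{div}(\pi b))+O(h^2)$, so $D_\infty=O(h^2)$.

For a nonreversible diffusion, Metropolis–Hastings therefore rejects on the order of $h^{-1/2}$ times per unit time. Take instead $T=\lceil A^2/h\rceil$ with $1\le A\le1/h$. By (2.2), $P_T$ rejects $O(1/A)$ times per unit time and uses $O(A)$ extra draws per step, uniformly in small $h$. It is an exactly $\pi$-stationary chain on $\mathbb R^d$ that, started from $\pi$, coincides with the Euler chain up to time $t$ with probability $1-O(t/A)$.
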